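\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{rexample}{Running Example Part}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
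\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{Approximating the domain of attraction of switching systems with few polynomial constraints: the worst-case trade-off between number and degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many polynomial inequalities, and of which degree, are needed in the worst case to describe an invariant inner approximation of the domain of attraction of a stable discrete-time switching linear system. The constraint set is compact and contains the origin in its interior. Accuracy $\eps$ means that the approximation contains every state whose trajectories satisfy the constraints tightened by $(1-\eps)^{t+1}$ at time $t$, where $1-\eps$ exceeds the joint spectral radius.
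For symmetric polytopic constraints in $\R^n$, $p$ inequalities of degree $d$ suffice when $p\,d^{n-1}\geq C_n\eps^{-(n-1)/2}$, whatever the number of modes and facets, and this is optimal up to the constant. One inequality of degree $O(n\log n/\sqrt\eps)$ always suffices, and for small $\eps$ degree $\Omega(n/\sqrt\eps)$ can be necessary. For non-convex polynomial constraints of fixed degree and bounded overshoot, the sharp condition is $p\,d^{n}\gtrsim\eps^{-n/2}$, with $d\geq2$. These lower bounds use many modes, but for one inequality three modes in $\R^6$ already force degree $\eps^{-1/2}$ up to logarithms. Non-homogeneous polynomials are essential: for three explicit $2\times2$ matrices, a homogeneous polynomial Lyapunov function needs degree $\eps^{-1}$ up to logarithms.
\end{abstract}

\section{Introduction}

An invariant subset of the state constraints is a guarantee of safety, since no trajectory that starts in it can violate them. To be used in a monitor or as a terminal constraint, such a set should be large and should have a short description. The two requirements compete, and this paper quantifies the competition for switching linear systems.

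Two kinds of description are in common use. Backward reachability returns the maximal admissible invariant set exactly \cite{GT,BM}. Athanasopoulos and Jungers \cite{AJ} extended it to non-convex semi-algebraic constraints by means of the Veronese lifting, see also \cite{WJO}. The inequalities it produces have low degree, but their number may grow exponentially with the number of iterations. At the other extreme, the sub-level set of a homogeneous polynomial Lyapunov function is given by one inequality. If the joint spectral radius is smaller than $1-\eps$, the degree guaranteed by \cite{BN,PJ} is of order $1/\eps$, up to logarithms. Ahmadi and Jungers \cite{AhJ} showed that neither this degree nor the number of facets of an invariant polytope can be bounded in terms of the dimension and the number of modes alone. The paper \cite{AJ} closes by asking how its polynomial framework could serve to approximate a maximal invariant polytope with many fewer constraints.

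We answer this question with upper and lower bounds that match in every fixed dimension. We look for an admissible invariant set, described by $p$ inequalities of degree at most $d$, that approximates the domain of attraction with accuracy $\eps$ in the sense of Definition~\ref{def:approx}. In the worst case over systems in $\R^n$, the threshold for its existence is
\begin{align}
p\,d^{\,n-1}&\asymp\eps^{-(n-1)/2}&&\text{for convex constraint functions,}\label{eq:law1}\\
p\,d^{\,n}&\asymp\eps^{-n/2}&&\text{for non-convex constraints and }d\geq2\label{eq:law2}
\end{align}
(Theorems~\ref{thm:trade} and \ref{thm:lower}). For symmetric polytopic constraints the implied constants depend only on $n$. Otherwise they also depend on the degree of the constraints and on an overshoot parameter $\kappa$, defined in \eqref{eq:kappa}. They never depend on the number of modes or of original constraints.

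In particular, a single inequality of degree $O(\eps^{-1/2})$ suffices, even when the domain of attraction is disconnected. For symmetric polytopic constraints and small $\eps$, the worst-case degree lies between $cn/\sqrt\eps$ and $Cn\log n/\sqrt\eps$, with absolute constants (Theorems~\ref{thm:one} and \ref{thm:lower}). The lower bounds use a number of modes that grows as $\eps$ decreases. For $p=1$, however, the exponent $1/2$ is already forced by three modes in $\R^6$ (Theorem~\ref{thm:three}). The quadratic gain over homogeneous Lyapunov functions is real: we exhibit three fixed $2\times2$ matrices on which forms of degree $d$ overestimate the joint spectral radius by at least $c/(d\log^3d)$ (Theorem~\ref{thm:hom}). Thus, the convergence rate proved in \cite{PJ} is tight up to logarithms.

Several ingredients come from convex geometry and approximation theory. For $d=1$, the upper bound in \eqref{eq:law1} is the theorem of Dudley \cite{Dud} and Bronshtein and Ivanov \cite{BI}, and polytopic approximation was applied to the joint spectral radius by Protasov \cite{Pro}. Approximation of a convex body by one algebraic level surface goes back to Hammer \cite{Ham}. Error bounds of order $\log d/d$ and $1/d$ were obtained by Barvinok \cite{Bar03} for forms and by Kro\'o \cite{Kro} for convex polynomials, respectively. The closest work is Barvinok's use of Chebyshev polynomials to construct polytopes with few vertices \cite{Bar14}, applied to switching systems in \cite{DEJA}. His argument adapts to give one inequality of degree $O(\eps^{-1/2}\log(1/\eps))$, as we show in section~\ref{sec:impl}. To remove the logarithm, we multiply each Chebyshev polynomial by a polynomial localized in a metric of Dubiner type \cite{Dub}. We borrow the doubling property of this metric and the idea of a multiscale product from Dai and Prymak \cite{DP}, and give a construction whose degree is polynomial in the dimension. The intermediate values of $p$ are then reached by applying a projective transformation to each patch of Dudley's covering. To our knowledge, \eqref{eq:law1} is new for unbounded $d$ even as a statement about convex bodies.

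Our objective differs from that of exact descriptions of polytopes by few polynomial inequalities \cite{AB}, whose degrees depend on the polytope. It also differs from \cite{DEJ}, where non-homogeneous sums of squares give outer bounds on the attractor of a switching affine system. Our results concern the size of descriptions. The sets we construct need not be convex, and we make no claim on running times.

Section~\ref{sec:prelim} states the problem and constructs the localizing polynomials. The upper bounds are proved in section~\ref{sec:upper}. Section~\ref{sec:impl} gives a simpler construction with a sum of squares certificate, section~\ref{sec:lower} contains the lower bounds, and section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $n\geq2$, $|\cdot|$ is the Euclidean norm and $\cB$ is its closed unit ball. The letters $C,c$ denote positive absolute constants that may change from line to line. Subscripts, as in $C_n$, list the parameters on which a constant depends. We write sos for sum of squares. For integers $p,d\geq1$, a \emph{$(p,d)$-set} is a set $\{x:q_i(x)\leq0,\ i=1,\dots,p\}$, where the $q_i$ are real polynomials of degree at most $d$.

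A convex body is a compact convex set with non-empty interior. For a convex body $\cK$, let $\cF(\cK)$ be the set of affine functions that map $\cK$ into $[0,1]$. It is compact and closed under $f\mapsto1-f$. For $\eta\geq0$ we put
\[
\cK_\eta:=\{x:f(x)\geq-\eta\ \text{for all }f\in\cF(\cK)\}=\cK+\eta(\cK-\cK),
\]
where the equality follows by comparing support functions.

The Chebyshev polynomial $T_m$ is bounded by $1$ in absolute value on $[-1,1]$, increases on $[1,\infty)$, and satisfies
\begin{equation}\label{eq:cheb}
T_m(1+t)\geq\tfrac12(1+t+\sqrt t)^m\geq\tfrac12\,2^{m\sqrt t},\qquad0\leq t\leq4 .
\end{equation}

\begin{fact}\label{fact:basis}
A compact subset of a finite-dimensional vector space contains a basis of its span in which all its elements have coordinates in $[-1,1]$.
\end{fact}
\begin{proof}
Choose the basis that maximizes the absolute value of the determinant and apply Cramer's rule.
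\end{proof}

\subsection{Setting and problem formulation}

We adopt the setting of \cite{AJ}. Given $\cA=\{A_1,\dots,A_M\}\subset\R^{n\times n}$, consider the system
\begin{equation}\label{eq:sys}
x(t+1)=A_{\sigma(t)}x(t)
\end{equation}
under arbitrary switching, and the constraint set
\begin{equation}\label{eq:X}
\cX=\{x\in\R^n:c_i(x)\leq1,\ i=1,\dots,p_0\}.
\end{equation}
The $c_i$ are polynomials of degree at most $d_0$ with $c_i(0)=0$, so the origin is interior to $\cX$. We say that $\cX$ is a \emph{symmetric polytope} if the $c_i$ are linear and $\cX=-\cX$. The set of products of length $t$ is $\cA^t$, with $\cA^0=\{I\}$, and the joint spectral radius is $\rho(\cA)=\lim_{t\to\infty}\max_{A\in\cA^t}\|A\|^{1/t}$.

\begin{assumption}\label{ass:1}
The accuracy $\eps\in(0,1)$ satisfies $\rho(\cA)<\lambda:=1-\eps$.
\end{assumption}
\begin{assumption}\label{ass:2}
The set $\cX$ is bounded.
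\end{assumption}

A set $\cS$ is \emph{invariant} if $A\cS\subseteq\cS$ for all $A\in\cA$, and \emph{admissible} if $\cS\subseteq\cX$. The maximal admissible invariant set $\cM$ is the domain of attraction of the constrained system. Its tightened version is
\[
\cM_\eps:=\{x:c_i(Ax)\leq(1-\eps)^{t+1}\ \text{for all }i,\ t\in\N,\ A\in\cA^t\}.
\]

\begin{definition}\label{def:approx}
An \emph{$\eps$-approximation} of $\cM$ is an admissible invariant set that contains $\cM_\eps$.
\end{definition}

\begin{remark}
Fix $\eps_0<1-\rho(\cA)$, and choose $\bar k\geq1$ such that $c_i(Ax)\leq(1-\eps_0)^{t+1}$ for all $i$, $x\in\cX$, $t\geq\bar k$ and $A\in\cA^t$. For $\eps\leq\eps_0$, the set $\cM_\eps$ contains the domain of attraction for the constraints $c_i\leq1-\bar k\eps$. In particular, if the $c_i$ are linear and $\bar k\eps<1$, every $\eps$-approximation $\cS$ satisfies $(1-\bar k\eps)\cM\subseteq\cS\subseteq\cM$. In that case $\lambda^{-1}\cM_\eps$ is the maximal $\lambda$-contractive set of \cite{BM}.
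\end{remark}

The problem is to find the pairs $(p,d)$ for which some $(p,d)$-set is an $\eps$-approximation. To this end, let
\[
\cG^t:=\{\lambda^{-t}c_i\circ A:\ 1\leq i\leq p_0,\ A\in\cA^t\},\qquad\cG:=\bigcup_{t\geq0}\cG^t .
\]
By Assumption~\ref{ass:1}, the coefficients of the polynomials in $\cG^t$ tend to zero uniformly as $t\to\infty$. Hence the \emph{overshoot}
\begin{equation}\label{eq:kappa}
\kappa:=\max\bigl\{1,\ \sup\{|g(x)|:g\in\cG,\ x\in\conv\cX\}\bigr\}
\end{equation}
is finite, and it does not increase when $\eps$ decreases. Moreover, $\cM_\eps=\{x:g(x)\leq\lambda\text{ for all }g\in\cG\}$ is compact and contains the origin in its interior. We also put $\cN_\eps:=\{x:g(x)\leq1\text{ for all }g\in\cG\}$.

\begin{fact}\label{fact:sandwich}
Every set $\cS$ with $\cM_\eps\subseteq\cS\subseteq\cN_\eps$ is an $\eps$-approximation.
\end{fact}
\begin{proof}
We have $\cN_\eps\subseteq\cX$. If $g\in\cG$ and $A\in\cA$, then $\lambda^{-1}g\circ A\in\cG$. Thus, $A\cS\subseteq A\cN_\eps\subseteq\cM_\eps\subseteq\cS$.
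\end{proof}

\begin{rexample}
Let $\cX=[-1,1]^2$, described by linear inequalities, let $\eps<1/2$, and let $\cA=(1-2\eps)\{B_+,B_-,B_0\}$, where
\begin{equation}\label{eq:triple}
B_\pm=\begin{bmatrix}1&0\\ \pm1/2&1/2\end{bmatrix},\qquad B_0=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\end{equation}
The matrices \eqref{eq:triple} map $\cX$ into itself and have joint spectral radius $1$. Hence $\cN_\eps=\cX$ and $\cM_\eps=\lambda\cX$. Since $T_m(1/\lambda)^2>1+2m^2\eps$, the inequality
\[
T_m(x_1/\lambda)^2+T_m(x_2/\lambda)^2\leq2
\]
defines an $\eps$-approximation when $2m^2\eps\geq1$. For a general polytope, the same recipe needs one term per pair of facets, and the logarithm of their number enters the degree.
\end{rexample}

\subsection{Localizing polynomials on a convex body}

We now construct polynomial weights that keep only a bounded number of such terms active at each point. Let $\cL\subset\R^n$ be a convex body, equipped with the metric
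\[
\Delta(x,y):=\max_{f\in\cF(\cL)}\bigl|\sqrt{f(x)}-\sqrt{f(y)}\bigr|\leq1 ,
\]
and let $\cU(z,r):=\{x\in\cL:\Delta(x,z)\leq r\}$. The first lemma is the doubling property of \cite{DP}, in an affine invariant form.

\begin{lemma}\label{lem:pack}
If the points of $\cZ\subset\cL$ have mutual distances larger than $\sigma>0$, then a ball $\cU(x,t\sigma)$ contains at most $(4t+1)^{2n}$ of them.
\end{lemma}
\begin{proof}
Let $s\geq1$, $y\in\cU(z,sr)$ and $y'=z+s^{-2}(y-z)$. For $f\in\cF(\cL)$ and $a=\sqrt{f(z)}$ we have
\[
f(y')\leq a^2+s^{-2}(2asr+s^2r^2)\leq(a+r)^2 .
\]
By concavity of the square root, also $\sqrt{f(y')}\geq a-r/s$. Thus $y'\in\cU(z,r)$, and $\vol\cU(z,sr)\leq s^{2n}\vol\cU(z,r)$. In particular, all balls of positive radius have positive volume.

The balls $\cU(z,\sigma/2)$, $z\in\cZ\cap\cU(x,t\sigma)$, are disjoint subsets of $\cU(x,(t+\frac12)\sigma)$. The latter ball is contained in $\cU(z,(4t+1)\sigma/2)$ for each such $z$. Hence each small ball occupies at least a fraction $(4t+1)^{-2n}$ of its volume.
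\end{proof}

By a \emph{factor at $z$} we mean a polynomial $h\circ f$, where $f\in\cF(\cL)$ and $h$ is a univariate polynomial with $h([0,1])\subseteq[0,1]$ and $h(f(z))=1$. Its \emph{order} is $\deg h$.

\begin{lemma}\label{lem:peak}
For $z\in\cL$ and $r\in(0,1]$, there is a product $\psi_{z,r}$ of factors at $z$, of total order at most $16n^2/r$, such that $\psi_{z,r}(x)\leq1/2$ for all $x\in\cL$ with $\Delta(x,z)\geq r$.
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:basis} to the linear functionals
\[
\ell_f(v):=\frac{f(z+v)-f(z)}{\sqrt{f(z)}+r},\qquad f\in\cF(\cL),
\]
and let $\ell_{f_1},\dots,\ell_{f_n}$ be the resulting basis. Suppose that $\Delta(x,z)\geq r$. For some $f$, the numbers $a=\sqrt{f(z)}$ and $b=\sqrt{f(x)}$ satisfy $|b-a|\geq r$. Then $|b^2-a^2|\geq r\max\{a,r\}$, so $|\ell_f(x-z)|\geq r/2$. Consequently, for some $i$, the numbers $a_i=\sqrt{f_i(z)}$ and $b_i=\sqrt{f_i(x)}$ satisfy $|b_i^2-a_i^2|\geq r(a_i+r)/(2n)$. This forces
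\begin{equation}\label{eq:detect}
|b_i-a_i|\geq r/(4n),
\end{equation}
since otherwise $|b_i^2-a_i^2|<r(2a_i+r)/(4n)$.

Let $m=\lceil8n/r\rceil$ and consider the Fej\'er kernel $F(\theta)=\sin^2(m\theta/2)/(m\sin(\theta/2))^2$. It is an even trigonometric polynomial of degree $m-1$, with values in $[0,1]$ and $F(0)=1$. Write $a_i=\sin(\alpha_i/2)$ with $\alpha_i\in[0,\pi]$, and define
\[
h_i\bigl(\sin^2(\theta/2)\bigr):=1-\bigl(1-F(\theta-\alpha_i)\bigr)\bigl(1-F(\theta+\alpha_i)\bigr).
\]
The right-hand side is even in $\theta$. Thus, $h_i$ is a polynomial of degree at most $2(m-1)\leq16n/r$, and $h_i\circ f_i$ is a factor at $z$. If $b=\sin(\theta/2)$ with $\theta\in[0,\pi]$, then
\[
|b-a_i|\leq\Bigl|\sin\frac{\theta-\alpha_i}2\Bigr|\leq\sin\frac{\theta+\alpha_i}2 ,
\]
so that $h_i(b^2)\leq F(\theta-\alpha_i)+F(\theta+\alpha_i)\leq2/(m(b-a_i))^2$. Under \eqref{eq:detect}, this gives $h_i(b_i^2)\leq1/2$. We take $\psi_{z,r}=\prod_{i=1}^nh_i\circ f_i$.
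\end{proof}

\begin{lemma}\label{lem:part}
For every $\sigma\in(0,1]$, there are a finite set $\cZ\subset\cL$ and polynomials $\varphi_z$, $z\in\cZ$, which are squares of degree at most $1/(8\sigma)$, such that for all $x\in\cL$:

\noindent\quad(i) some $z\in\cZ$ satisfies $\Delta(x,z)\leq\sigma$ and $\varphi_z(x)\geq1/2$;

\noindent\quad(ii) $\sum_{z\in\cZ}\varphi_z(x)\leq(26n)^{6n}$.
\end{lemma}
\begin{proof}
Let $\cZ$ be a maximal set with mutual distances larger than $\sigma$. It is finite by Lemma~\ref{lem:pack}. Put $\delta=2^{10}n^3\sigma$ and
\[
\varphi_z:=\prod_{k\geq0:\ 2^k\delta\leq1}\psi_{z,2^k\delta}^{4n},
\]
an empty product being $1$. This is a square, and a product of factors at $z$ of total order at most $128n^3/\delta=1/(8\sigma)$.

(i) By maximality, $\Delta(x,z)\leq\sigma$ for some $z\in\cZ$. Let $h\circ f$ be a factor at $z$, and write $f(x)=\sin^2(\theta/2)$ and $f(z)=\sin^2(\alpha/2)$ with $\theta,\alpha\in[0,\pi]$. Both $f$ and $1-f$ belong to $\cF(\cL)$, so $|e^{\mathrm i\theta/2}-e^{\mathrm i\alpha/2}|\leq\sqrt2\sigma$. As the two points lie on a quarter circle, $|\theta-\alpha|\leq\pi\sigma$. Bernstein's inequality for trigonometric polynomials gives $1-h(f(x))\leq\pi\sigma\deg h$. Summing over the factors, which lie in $[0,1]$, we get $1-\varphi_z(x)\leq\pi/8$.

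(ii) Group the points $z$ by the least $k\geq0$ with $\Delta(x,z)<2^k\delta$. In group $k$ we have $\varphi_z(x)\leq2^{-4nk}$ by Lemma~\ref{lem:peak}, and there are at most $(2^{13+k}n^3)^{2n}$ points by Lemma~\ref{lem:pack}. The sum is therefore at most $(2^{13}n^3)^{2n}\sum_{k\geq0}2^{-2nk}\leq(2^{14}n^3)^{2n}\leq(26n)^{6n}$.
\end{proof}

What matters in (ii) is that the bound depends neither on $\sigma$ nor on $\cL$.

\section{Approximation of the maximal admissible invariant set}\label{sec:upper}

We treat first one inequality and then any number of them. In both cases, we prove a statement on convex bodies and transfer it to the System~\eqref{eq:sys} by Fact~\ref{fact:sandwich}.

\begin{proposition}\label{prop:sep}
Let $\cK\subset\R^n$ be a convex body and $\eta\in(0,1]$. There is an sos polynomial $P$ of degree at most $Cn\log n/\sqrt\eta$ such that $P\leq1$ on $\cK$, and $P(x)\geq2$ whenever $f(x)\leq-\eta$ for some $f\in\cF(\cK)$. In particular, $\cK\subseteq\{P\leq1\}\subseteq\cK_\eta$.
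\end{proposition}
\begin{proof}
Let $\omega(x):=\max_{f\in\cF(\cK)}(-f(x))$, and let $m$ be an integer to be fixed below. We cover $\{\omega\geq\eta\}$ by dyadic shells and a distant region.

For $t\in(0,4]$, the shell $\cW_t:=\{t\leq\omega\leq2t\}$ lies in the convex body $\cL:=\cK_{2t}$. Apply Lemma~\ref{lem:part} to $\cL$ with $\sigma=\sqrt t/40$. Keep only those $z\in\cZ$ for which there is a point $x_z\in\cW_t$ with $\Delta(x_z,z)\leq\sigma$, and choose $f_z\in\cF(\cK)$ with $f_z(x_z)\leq-t$. The polynomial
\[
P_t:=\sum_z\varphi_z\,T_m(1-2f_z)^2
\]
is sos, has degree at most $2m+5/\sqrt t$, and is at most $(26n)^{6n}$ on $\cK$.

Let $x\in\cW_t$, and take $z$ as in Lemma~\ref{lem:part}(i). This $z$ has been kept, and $\Delta(x,x_z)\leq2\sigma$. Since $(f_z+2t)/(1+4t)\in\cF(\cL)$,
\[
\sqrt{f_z(x)+2t}\leq\sqrt t+2\sigma\sqrt{17}\leq\sqrt{3t/2}.
\]
Thus $1-2f_z(x)\geq1+t$, and \eqref{eq:cheb} gives $P_t(x)\geq\frac18\,4^{m\sqrt t}$.

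For the distant region, fix $x_0\in\cK$ and let $\|\cdot\|$ be the norm with unit ball $\cK-\cK$. The dual unit ball has a $\frac12$-net with at most $5^n$ elements. Let $P_\infty(x):=\sum_\ell\ell(x-x_0)^{2m}$, where $\ell$ runs over this net. Then $P_\infty\leq5^n$ on $\cK$. If $\omega(x)\geq4$, then $\|x-x_0\|\geq4$, so $\ell(x-x_0)\geq2$ for some $\ell$ in the net, and $P_\infty(x)\geq4^m$.

Finally, with $t_k=2^k\eta$, define
\[
P:=2\cdot4^{-m}P_\infty+16\sum_{k\geq0:\ t_k\leq4}4^{-m\sqrt{t_k}}P_{t_k}.
\]
Then $P\geq2$ on $\{\omega\geq\eta\}$. If $\beta:=m\sqrt\eta\geq3$, then $m\sqrt{t_k}\geq\beta+k$ and $m\geq\beta$. Hence, on $\cK$,
\[
P\leq4^{-\beta}\bigl(2\cdot5^n+32\,(26n)^{6n}\bigr).
\]
This is at most $1$ for $m=\lceil Cn\log n/\sqrt\eta\rceil$ and $C$ large enough.
\end{proof}

As observed in \cite{AJ}, polynomial constraints become linear under the Veronese lifting. Consequently, Proposition~\ref{prop:sep} also applies to non-convex domains of attraction. Let $N:=\binom{n+d_0}{d_0}-1$ be the number of monomials of degrees $1,\dots,d_0$.

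\begin{theorem}\label{thm:one}
Under Assumptions~\ref{ass:1} and \ref{ass:2}, there is an sos polynomial $P$ such that $\{P\leq1\}$ is an $\eps$-approximation of $\cM$ and
\[
\deg P\leq C\,d_0\,N\log N\sqrt{\kappa/\eps}.
\]
If $\cX$ is a symmetric polytope, then one can take $\deg P\leq Cn\log n/\sqrt\eps$.
\end{theorem}
\begin{proof}
Let $V(x)\in\R^N$ be the vector of monomials of degrees $1,\dots,d_0$, and let $\cK:=\conv V(\cM_\eps)$. No non-zero polynomial vanishes on $\cM_\eps$, so $\cK$ is a convex body. For $g\in\cG$, the function $(\lambda-g)/(\lambda+\kappa)$ is affine in $V(x)$ and belongs, as such, to $\cF(\cK)$. If $x\notin\cN_\eps$, then one of these functions is at most $-\eps/(2\kappa)$ at $V(x)$. We apply Proposition~\ref{prop:sep} with $\eta=\eps/(2\kappa)$, compose the resulting polynomial with $V$, and use Fact~\ref{fact:sandwich}.

If $\cX$ is a symmetric polytope, then $d_0=1$, $N=n$ and $\cM_\eps=-\cM_\eps$. Thus $|g|\leq\lambda$ on $\cM_\eps$ for all $g\in\cG$, and the argument holds with $1$ in place of $\kappa$.
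\end{proof}

With more inequalities available, each of them has to follow only a small patch of the boundary, although it must remain valid on the whole body. A projective transformation reconciles these two requirements.

\begin{proposition}\label{prop:trade}
Let $\cK\subset\R^n$ be a convex body and $\eta\in(0,1]$. If $p\,d^{n-1}\geq C_n\eta^{-(n-1)/2}$, then there is a $(p,d)$-set $\cS$ with $\cK\subseteq\cS\subseteq\cK_\eta$.
\end{proposition}
\begin{proof}
The statement is affine invariant, so by John's theorem we may assume that $\cB\subseteq\cK\subseteq n\cB$. Every point of the boundary of $\cK+\cB$ has a unique expression $y+u$, where $y\in\partial\cK$ and $u$ is an outer unit normal of $\cK$ at $y$. We associate with it the slack $s_{y,u}(x):=u^\top(y-x)$, which is non-negative on $\cK$.

Let $r\in(0,1]$. The boundary of $\cK+\cB$ is the image of the sphere of radius $n+1$ under the nearest point map, which is $1$-Lipschitz. Hence, as in \cite{Dud}, it is covered by at most $a_nr^{-(n-1)}$ compact patches of diameter at most $r$, where $a_n$ depends only on $n$. If $y+u$ and $y'+u'$ lie in the same patch, then $|y-y'|\leq r$ and $|u-u'|\leq r$, because $(u-u')^\top(y-y')\geq0$.

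A point $x\notin\cK_\eta$ has the form $x=y+tu$, where $y$ is its nearest point in $\cK$ and $t>\eta$. We assign $x$ to a patch containing $y+u$. Then $s_{y,u}(x)<-\eta$, and every slack of this patch satisfies
\begin{equation}\label{eq:slack}
s_{y',u'}(x)\leq(u'-u)^\top(y'-y)-t\,u^\top u'\leq r^2-\eta/2 .
\end{equation}

Suppose now that $\sqrt\eta\leq r\leq1$, and fix a patch. Apply Fact~\ref{fact:basis} to its slacks to obtain a basis $s_1,\dots,s_k$, $k\leq n+1$, and put
\[
D:=r^2+s_1+\dots+s_k .
\]
On $\cK$ we have $D\geq r^2$, and $0\leq s\leq D$ for every slack $s$ of the patch. The map $\Phi(x):=(1,x)/D(x)$ sends $\{D>0\}$ into an affine hyperplane of $\R^{n+1}$. The set $\Phi(\cK)$ is the section of the cone over $\{1\}\times\cK$ by this hyperplane, so it is an $n$-dimensional convex body. Each ratio $s/D$ is an affine function of $\Phi(x)$ and belongs, as such, to $\cF(\Phi(\cK))$.

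If $x$ is assigned to the patch and $D(x)\geq r^2$, then \eqref{eq:slack} gives $D(x)\leq(n+2)r^2$, whence
\[
\frac{s_{y,u}(x)}{D(x)}\leq-\eta',\qquad\eta':=\frac{\eta}{(n+2)r^2}\leq1 .
\]
Let $P$ be given by Proposition~\ref{prop:sep} for $\Phi(\cK)$ and $\eta'$. Its degree $m$ is at most $b_nr/\sqrt\eta$, where $b_n:=Cn\log n\sqrt{n+2}$. The two polynomial inequalities
\[
r^2-D\leq0,\qquad D^m\cdot(P\circ\Phi-1)\leq0
\]
have degree at most $b_nr/\sqrt\eta$ and hold on $\cK$. Every point assigned to the patch violates one of them.

It remains to choose $r$. Let $r:=d\sqrt\eta/b_n$. If $\sqrt\eta\leq r\leq1$, we have found at most $2a_nr^{-(n-1)}$ inequalities of degree at most $d$, and this number is at most $p$ when $C_n$ is large. If $r>1$, one inequality suffices by Proposition~\ref{prop:sep}. If $r<\sqrt\eta$, then $d<b_n$. In that case we use patches of diameter $\sqrt\eta/2$ and impose $s\geq0$ for one slack $s$ of each patch. By \eqref{eq:slack}, this excludes all points outside $\cK_\eta$, and the number of inequalities is again at most $p$ when $C_n$ is large.
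\end{proof}

For non-convex constraints, applying Proposition~\ref{prop:trade} in the full Veronese space would give the exponent $N-1$. One additional coordinate turns out to be enough, whatever the degree $d_0$.

\begin{theorem}\label{thm:trade}
Under Assumptions~\ref{ass:1} and \ref{ass:2}, some $(p,d)$-set is an $\eps$-approximation of $\cM$ in each of the following cases.

\noindent\quad(i) $\cX$ is a symmetric polytope and $p\,d^{n-1}\geq C_n\,\eps^{-(n-1)/2}$.

\noindent\quad(ii) The functions $c_i$ are convex and $p\,d^{n-1}\geq C_{n,d_0}(\kappa/\eps)^{(n-1)/2}$.

\noindent\quad(iii) $d\geq2$ and $p\,d^{n}\geq C_{n,d_0}(\kappa/\eps)^{n/2}$.
\end{theorem}
\begin{proof}
In each case we combine Proposition~\ref{prop:trade} with Fact~\ref{fact:sandwich}. For (i), take $\cK=\cM_\eps$ and $\eta=\eps/2$. Then $\cK_\eta=(1+\eps)\cK\subseteq\lambda^{-1}\cK=\cN_\eps$.

For (ii) and (iii), choose affine coordinates in which $\cB\subseteq\conv\cX\subseteq n\cB$. Every $g\in\cG$ has degree at most $d_0$ and is bounded by $\kappa$ on $\cB$. By equivalence of norms, its gradient and Hessian have norm at most $H\kappa$ on $2n\cB$, where $H\geq1$ depends only on $n$ and $d_0$.

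(ii) The set $\cK=\cM_\eps$ is a convex body. Take $\eta=\eps/(2nH\kappa)$. A point $x\in\cK_\eta$ is within distance $2n\eta\leq1$ of $\cK$. Thus $g(x)\leq\lambda+2n\eta H\kappa=1$ for all $g\in\cG$, that is, $\cK_\eta\subseteq\cN_\eps$.

(iii) Let $\Lambda(x):=(x,|x|^2)$ and $\cK:=\conv\Lambda(\cM_\eps)$. This is a convex body in $\R^{n+1}$ of diameter at most $3n^2$. Put $\delta=\eps/(3nH\kappa)$ and $\eta=\delta/(3n^2)$. If $\Lambda(x)\in\cK_\eta$, then there is a random vector $y$ with values in $\cM_\eps$ such that
\[
|\E y-x|\leq\delta,\qquad\bigl|\E|y|^2-|x|^2\bigr|\leq\delta .
\]
It follows that $|x|\leq2n$ and
\[
\E|y-x|^2=\E|y|^2-|x|^2-2x^\top(\E y-x)\leq(1+4n)\delta .
\]
Expanding $g\in\cG$ around $x$ and taking expectations, we obtain
\[
g(x)\leq\E g(y)+H\kappa\bigl(|\E y-x|+\tfrac12\E|y-x|^2\bigr)\leq\lambda+3nH\kappa\delta=1 .
\]
Hence $\Lambda^{-1}(\cK_\eta)\subseteq\cN_\eps$. Since $\lfloor d/2\rfloor\geq d/3$, Proposition~\ref{prop:trade} in dimension $n+1$ provides a $(p,\lfloor d/2\rfloor)$-set between $\cK$ and $\cK_\eta$. Its pre-image under $\Lambda$ is a $(p,d)$-set between $\cM_\eps$ and $\cN_\eps$.
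\end{proof}

\begin{remark}\label{rem:cert}
Call a compact invariant set with the origin in its interior a \emph{stability certificate}. Its existence implies that all products are bounded, hence $\rho(\cA)\leq1$. Every closed $\eps$-approximation is a stability certificate. Taking for $\cX$ a cube, we see that every system with $\rho(\cA)<1-\eps$ has a stability certificate given by one inequality of degree at most $Cn\log n/\sqrt\eps$. In other words, one inequality of large degree $d$ certifies an upper bound on the joint spectral radius with relative error $O((n\log n/d)^2)$.
\end{remark}

\section{Implementation}\label{sec:impl}

The construction in Proposition~\ref{prop:sep} has large constants. At the cost of a factor $\log(1/\eps)$ in the degree, the localization can be replaced by linear algebra, following the Chebyshev lifting and subset selection of \cite{Bar14}. We show that the resulting set comes with sos identities of comparable degree, so that its admissibility and invariance can be verified by semidefinite programming. Below, $\kappa$ may be replaced by any upper bound on it.

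\begin{algo}\label{alg}
\textbf{Inputs:} $\cA$, $\cX$, $\eps$, $\kappa$. \textbf{Output:} a polynomial $P$.
\begin{enumerate}
\item By linear programming, find $\bar t\geq1$ such that $(\kappa+1)\cG^{\bar t}\subseteq\conv(\cH\cup-\cH)$, where $\cH:=\bigcup_{t<\bar t}\cG^t$.
\item Set $a:=1+2\eps/(\lambda+\kappa)$. Find the least $m$ with $T_m(a)\geq3R$, where $R:=\binom{n+md_0}{n}$.
\item For $g\in\cH$, form $u_g:=T_m(\tau(g))$, where $\tau(v):=(2v+\kappa-\lambda)/(\lambda+\kappa)$.
\item Select a basis $u_1,\dots,u_k$ of the span of the $u_g$ among these polynomials. While some $u_g$ has a coordinate larger than $2$ in absolute value, exchange it for the corresponding basis element.
\item Return $P:=(u_1^2+\dots+u_k^2)/k$.
\end{enumerate}
\end{algo}

\begin{proposition}
Under Assumptions~\ref{ass:1} and \ref{ass:2}, Algorithm~\ref{alg} terminates, $\{P\leq1\}$ is an $\eps$-approximation of $\cM$, and
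\[
\deg P\leq d:=2md_0\leq C\,d_0\,n\sqrt{\kappa/\eps}\,\log(2d_0\kappa/\eps).
\]
Each of the polynomials $1-c_i$ and $1-P\circ A$, $A\in\cA$, has the form
\begin{equation}\label{eq:putinar}
s_0+s_1(1-P),\qquad s_0,s_1\text{ sos},\quad\deg s_0\leq2d,\quad\deg s_1\leq d .
\end{equation}
\end{proposition}
\begin{proof}
Step~1 terminates because finitely many elements of $\cG$ span all of them and $\cG^t$ tends to zero. The bound on $m$ follows from \eqref{eq:cheb}, from $\eps/\kappa\leq a-1\leq2$ and from $R\leq(e(1+md_0/n))^n$. Step~4 terminates because each exchange more than doubles the absolute value of the determinant. The map $\tau$ sends $[-\kappa,\lambda]$ onto $[-1,1]$, so $P\leq1$ on $\cM_\eps$. It remains to prove \eqref{eq:putinar}, which implies admissibility and invariance.

Let $\cC$ be the convex cone of polynomials $s+\alpha(1-P)$, with $s$ sos of degree at most $d$ and $\alpha\geq0$ a scalar, and let $g\in\cH$. Since $k\leq R$, Lagrange's identity shows that $4R^2P-u_g^2$ is sos. Thus $4R^2-u_g^2\in\cC$.

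The polynomial $U(v):=T_m(\sqrt v)^2$ has all its roots in $[0,1)$, so it is convex and increasing on $[1,\infty)$. Its tangent at $a^2$, of slope $\gamma>0$, lies below $U$ on $[1,\infty)$ and below $U(1)=1$ on $[0,1]$. As $U(a^2)\geq4R^2+1$,
\[
T_m(t)^2-4R^2+\gamma(a^2-t^2)\geq0\qquad\text{for all }t\in\R .
\]
A non-negative univariate polynomial is sos. Therefore $a^2-\tau(g)^2\in\cC$.

Let $J:=[-\kappa-\eps,1]=\tau^{-1}([-a,a])$, and let $w$ be a univariate polynomial of degree at most $2m$ that is non-negative on $J$. By the Markov--Luk\'acs theorem, $w=w_0+w_1(a^2-\tau^2)$, with $w_0,w_1$ sos of degrees at most $2m$ and $2m-2$. Hence $w(g)$ has the form \eqref{eq:putinar}. If $w$ is quadratic, then $w_1$ can be taken constant, so $(\kappa+1)^2-g^2\in\cC$.

For convex weights $\beta_j$, the polynomial $\sum_j\beta_jg_j^2-(\sum_j\pm\beta_jg_j)^2$ is sos. Step~1 thus yields $1-g^2\in\cC$ for $g\in\cG^{\bar t}$. Applying the Markov--Luk\'acs theorem on $[-1,1]\subseteq J$, we find that $w(g)$ has the form \eqref{eq:putinar} for these $g$ as well.

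The choice $w(v)=1-v$ and $g=c_i$ gives the claim for $1-c_i$. Since $\lambda J\subseteq[-\kappa,\lambda]$, we may also choose $w(v)=1-T_m(\tau(\lambda v))^2$. For $g\in\cH$ and $A\in\cA$, we have $\lambda^{-1}g\circ A\in\cH\cup\cG^{\bar t}$ and $w(\lambda^{-1}g\circ A)=1-u_g^2\circ A$. Averaging over the basis gives the claim for $1-P\circ A$.
\end{proof}

\section{Worst-case examples}\label{sec:lower}

\subsection{Optimality of the trade-off}

In the convex case we prove more than the optimality of Theorem~\ref{thm:trade}. The lower bounds hold for every stability certificate in the sense of Remark~\ref{rem:cert}, however small it is and whatever the constraint set. We use the following bound of Warren \cite[Lemma~2.5]{War}.

\begin{fact}\label{fact:warren}
If $q$ is a polynomial of degree at most $d$ in $k$ real variables, $d\geq1$, then $\{q\neq0\}$ has at most $6(2d)^k$ connected components.
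\end{fact}

By stereographic projection, the part of a sphere in $\R^n$ on which a polynomial of degree at most $d$ is positive has at most $6(4d)^{n-1}$ components.

For a convex body $\cK=-\cK$ with polar $\cK^\circ$, and for $\mu\in(0,1)$, let
\[
\cR(\cK,\mu):=\{v\ell^\top:v\in\mu\cK,\ \ell\in\cK^\circ\}.
\]
These matrices map $\cK$ into $\mu\cK$, so every finite subset has joint spectral radius at most $\mu$.

\begin{lemma}\label{lem:transfer}
Suppose that every finite subset of $\cR(\cK,\mu)$ has a stability certificate that is a $(p,d)$-set. Then there are non-zero polynomials $q_1,\dots,q_p$ of degree at most $d$ such that $\max_iq_i\leq0$ on $\mu\cK$ and $\max_iq_i\geq0$ outside $\cK$.
\end{lemma}
\begin{proof}
Take increasing sequences of finite sets $\cV_k\subset\mu\cK$ and $\cW_k\subset\cK^\circ$ with dense unions. Let the $(p,d)$-set $\cS_k$ be a stability certificate for $\{v\ell^\top:v\in\cV_k,\ \ell\in\cW_k\}$. After a dilation, $\cS_k\subseteq\cK$ and $\cS_k$ contains a point $x_k\in\partial\cK$. Then $\tau_k:=\max_{\ell\in\cW_k}\ell^\top x_k$ tends to $1$, and invariance gives $\tau_k\cV_k\subseteq\cS_k$.

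We may assume that the $p$ polynomials defining $\cS_k$ have coefficient vectors of unit length. Along a subsequence, they converge to non-zero polynomials $q_i$. These are non-positive on every $\cV_k$, hence on $\mu\cK$. A point outside $\cK$ belongs to no $\cS_k$, so $\max_iq_i\geq0$ at that point.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\geq2$ and $0<\eps\leq10^{-5}$.

\noindent\quad(i) There is a finite set $\cA\subset\R^{n\times n}$ with $\rho(\cA)<1-\eps$ such that every $(p,d)$-set which is a stability certificate satisfies $p\,d^{n-1}\geq\frac16(40\sqrt\eps)^{-(n-1)}$.

\noindent\quad(ii) There is a finite set $\cA\subset\R^{n\times n}$ with $\rho(\cA)<1-\eps$ such that every $(1,d)$-set which is a stability certificate satisfies $d>(n-1)/(100\sqrt\eps)$.

\noindent\quad(iii) There are a finite set $\cA\subset\R^{n\times n}$ with $\rho(\cA)\leq1/4$ and a bounded set $\cX$ given by two quadratic inequalities, both depending on $\eps$, such that $\kappa\leq160$ and every $(p,d)$-set which is an $\eps$-approximation satisfies $p\,d^n\geq\eps^{-n/2}/C_n$.
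\end{theorem}
\begin{proof}
Let $\theta=10\sqrt\eps$ and $\mu=1-2\eps$. Choose a maximal family of unit vectors $u_1,\dots,u_J$ whose lines make angles at least $\theta$ with each other. The caps of angular radius $\theta$ around the $\pm u_j$ cover the unit sphere, and each has normalized measure at most $\frac12\sin^{n-1}\theta$. Thus $J\geq\theta^{-(n-1)}$. For $I\subseteq\{1,\dots,J\}$, put
\[
\cK^I:=\{x\in\cB:|u_j^\top x|\leq1-4\eps\ \text{for all }j\in I\}.
\]
Let $\Sigma$ be a sphere centered at the origin, of radius $s\in(1-3\eps,\mu)$. Let $\cC_j$ be the set of points of $\Sigma$ that make an angle less than $\theta/2$ with the line $\R u_j$. These sets are relatively open and disjoint. Since $\arccos(1-4\eps)<\theta/2$,
\begin{equation}\label{eq:caps}
\Sigma\setminus\mu\cK^I\subseteq\bigcup_{j\in I}\cC_j .
\end{equation}
Given finitely many non-zero polynomials, we can choose $s$ so that none of them vanishes identically on $\Sigma$. We can then choose points $x_j\in\cC_j$, close to $su_j$, at which none of them vanishes and $u_j^\top x_j>1-4\eps$. Thus $x_j\notin\cK^I$ for $j\in I$, while $x_j\in\mu\cK^I$ for $j\notin I$.

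(i) Let $I=\{1,\dots,J\}$, and suppose that $q_1,\dots,q_p$ satisfy the conclusion of Lemma~\ref{lem:transfer} for $\cK^I$. Choose $\Sigma$ and the $x_j$ for these polynomials. Each $x_j$ lies in a component of $\Sigma\cap\{q_i>0\}$ for some $i$. By \eqref{eq:caps}, this component is contained in $\cC_j$. Hence $J\leq6p(4d)^{n-1}$. For each of the finitely many pairs $(p,d)$ that violate this inequality, Lemma~\ref{lem:transfer} therefore gives a finite subset of $\cR(\cK^I,\mu)$ for which no $(p,d)$-set is a stability certificate. Let $\cA$ be the union of these subsets and $\{0\}$.

(ii) Let $d=\lfloor(n-1)/(100\sqrt\eps)\rfloor$. Suppose that, for every $I$, the conclusion of Lemma~\ref{lem:transfer} holds for $\cK^I$ with a single polynomial $q_I$. Choose $\Sigma$ and the $x_j$ for all the $q_I$ at once. Then $q_I(x_j)>0$ for $j\in I$ and $q_I(x_j)<0$ for $j\notin I$. A subspace of $\R^J$ that meets every open orthant is $\R^J$. Hence $J$ is at most the dimension of the space of polynomials of degree at most $d$ restricted to $\Sigma$, which gives
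\[
\theta^{-(n-1)}\leq2\binom{d+n-1}{n-1}\leq\Bigl(2e\Bigl(1+\frac d{n-1}\Bigr)\Bigr)^{n-1}.
\]
This is false for $\eps\leq10^{-5}$. Thus, for some $I$, a finite subset of $\cR(\cK^I,\mu)$ has the required property.

(iii) Let $a=(1/8,0,\dots,0)^\top$, and define $\cX$ by
\[
c_1(x)=|x|^2,\qquad c_2(x)=(1+\eps)(1-64|x-a|^2)=(1+\eps)(16x_1-64|x|^2).
\]
This is the unit ball with a small obstacle around $a$. Choose $J\geq\eps^{-n/2}/C_n$ points $z_j$ with $1/2\leq|z_j|\leq3/4$ and mutual distances at least $5\sqrt\eps$. Let $A_j$ be a positive multiple of an orthogonal matrix with $A_jz_j=a$. Its norm lies in $[1/6,1/4]$. Since $|c_i(y)|\leq160|y|$ on $\cB$, we have $\kappa\leq160$.

We claim that the sphere $\{x:|x-z_j|=2\sqrt\eps\}$ lies in $\cM_\eps$. The conditions on $c_1$ are clear. For $c_2$, at time $0$ we have $c_2(x)<0$. At time $1$, for every $k$,
\[
c_2(A_kx)=(1+\eps)\bigl(1-64|A_k(x-z_k)|^2\bigr)\leq(1+\eps)(1-7\eps)\leq\lambda^2 .
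\]
At time $t\geq2$, the state has norm at most $4^{-t}$. Thus $c_2\leq\frac34(1+\eps)\leq\lambda^3$ for $t=2$, and $c_2\leq(1+\eps)4^{2-t}\leq\lambda^{t+1}$ for $t\geq3$. This proves the claim.

An $\eps$-approximation contains these spheres, but it does not contain their centers, because $A_jz_j\notin\cX$. Each sphere therefore encloses a component of $\{q_i>0\}$ for one of the defining polynomials $q_i$. Fact~\ref{fact:warren} gives $J\leq6p(2d)^n$.
\end{proof}

Part (i) shows that Theorem~\ref{thm:trade}(i) is sharp. It also shows that Theorem~\ref{thm:trade}(ii) is sharp in $p$, $d$ and $\eps$, since the same system has $\kappa\leq2$ for the constraint $|x|^2\leq1$. Part (iii) does the same for Theorem~\ref{thm:trade}(iii).

\subsection{A system with three modes}

The exponent $1/2$ in Theorem~\ref{thm:one} is not an effect of having many modes.

\begin{theorem}\label{thm:three}
For every sufficiently small $\eps>0$, there is a set $\cA$ of three $6\times6$ matrices with $\rho(\cA)<1-\eps$ such that every $(p,d)$-set which is a stability certificate satisfies
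\[
p\,d\geq c\,\eps^{-1/2}\log^{-3/2}(1/\eps).
\]
\end{theorem}
\begin{proof}
Let $k$ be the largest integer with $640k^34^k\eps<1$. For small $\eps$ we have $k\geq2$, and it suffices to prove that $pd\geq2^k-1$.

Put $\tau=1/k$, $r=(1-\tau)/2$ and $\phi_\pm(u)=ru\pm(1-r)$. For a word $w$ over $\{+,-\}$, let $\phi_w$ be the corresponding composition. The maps $\phi_\pm$ generate a Cantor set $\cC\subset[-1,1]$ that contains all the points $\phi_w(1)$. Its gaps have centers $v_w:=\phi_w(0)$ and half-lengths $r^{|w|}\tau$.

Let $\nu(u):=(1,u,u^2)^\top$, and define $G_w\in\R^{3\times3}$ by $G_w\nu(u)=\nu(\phi_w(u))$. These matrices are uniformly bounded, and $G_we_3=r^{2|w|}e_3$. Let $y:=\nu(0)-\tau^2e_3$, and define $Q$ by
\[
z^\top Qx=z_1x_1-\tfrac14(z_3x_1-2z_2x_2+z_1x_3).
\]
A direct computation gives
\begin{equation}\label{eq:gain}
y^\top G_w^\top Q\,\nu(u)=1+\tfrac14\bigl(r^{2|w|}\tau^2-(u-v_w)^2\bigr),
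\end{equation}
which lies in $[0,1]$ for $u\in\cC$. With $\mu=1-2\eps$, the three modes are
\[
A_\pm=\mu\begin{bmatrix}G_\pm&0\\0&G_\pm^\top\end{bmatrix},\qquad A_0=\mu\begin{bmatrix}0&\nu(1)y^\top\\Q&0\end{bmatrix}.
\]
Consider a non-zero $3\times3$ block of a product of the matrices $\mu^{-1}A_\pm$ and $\mu^{-1}A_0$. Two successive occurrences of $\nu(1)y^\top$ in it produce a scalar $y^\top G_w^\top QG_{w'}\nu(1)$, which lies in $[0,1]$ by \eqref{eq:gain}. What remains is a product of a bounded number of bounded matrices. Hence $\rho(\cA)\leq\mu$.

Let $\cS$ be a stability certificate, and let $t_0>0$ be the largest $t$ with $(t\nu(1),0)\in\cS$. Consider the parabola $\pi(u):=(t_0\mu^k\nu(u),0)$. By invariance, $\pi(\phi_w(1))\in\cS$ for the $2^k$ words $w$ of length $k$. Between two consecutive points $\phi_w(1)$ lies a gap center $v_{w'}$ with $j:=|w'|<k$. Apply to $\pi(v_{w'})$ first $A_0$, then the $j$ modes that multiply the second block by $G_{w'}^\top$, and then $A_0$ again. By \eqref{eq:gain}, the result is $(t_1\nu(1),0)$, where
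\[
\frac{t_1}{t_0}=\mu^{k+j+2}\Bigl(1+\frac{r^{2j}\tau^2}4\Bigr)\geq(1-5k\eps)\Bigl(1+\frac{4^{-k}}{64k^2}\Bigr)>1 .
\]
Here we used $(1-1/k)^{2k}\geq1/16$ and the choice of $k$. Thus $\pi(v_{w'})\notin\cS$.

Consequently, in each of $2^k-1$ disjoint open intervals, some defining polynomial of $\cS$, composed with $\pi$, has a strict local maximum. A univariate polynomial of degree at most $2d$ has at most $d$ strict local maxima, so $pd\geq2^k-1$.
\end{proof}

\subsection{Homogeneous polynomials}

Finally, we show that monomials of different degrees, as allowed by the lifting in \cite{AJ}, are indispensable in Theorem~\ref{thm:one}, even though the dynamics are homogeneous.

\begin{theorem}\label{thm:hom}
Let $P$ be a positive definite form of degree $d\geq2$ on $\R^2$ and let $\gamma>0$. If $P(Bx)\leq\gamma^dP(x)$ for all $x$ and for the three matrices $B$ in \eqref{eq:triple}, whose joint spectral radius is $1$, then
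\[
\gamma\geq1+\frac{c}{d\log^3d}.
\]
\end{theorem}
\begin{proof}
The degree $d$ is even, and $\gamma\geq1$ because $B_0^2=I$. Replacing $P$ by a fixed power, we may assume that $d$ exceeds any given absolute constant. Put $b=d\log\gamma$ and $h(t)=P(1,t)$, normalized so that $\max_{[-1,1]}h=1$.

The matrices $B_\pm$ give $h((t\pm1)/2)\leq e^bh(t)$. Let $k=\lceil3\log_2d\rceil+1$. From any $t\in[-1,1]$, some $k$ of these steps lead to within $2^{1-k}\leq d^{-3}$ of a maximizer of $h$ in $[-1,1]$. By Markov's inequality, $|h'|\leq d^2$ on $[-1,1]$, so $h(t)\geq e^{-kb}(1-1/d)$ there. The matrix $B_0$ gives $e^{-b}\leq h(t)/(t^dh(1/t))\leq e^b$ for $t\neq0$. Altogether,
\begin{equation}\label{eq:kink}
\bigl|\log h(t)-d\log\max\{1,|t|\}\bigr|\leq\beta:=(k+1)b+2/d,\qquad t\in\R .
\end{equation}
We show that the corner at $t=1$ forces $\beta\geq c/\log^2d$. We may assume that $\beta\leq1$.

Let $s=1/(d\log d)$, let $z$ be a complex number with $|z-1|\leq s$, and let $Y$ be a standard Cauchy random variable. The Poisson inequality for the polynomial $h$ and \eqref{eq:kink} give
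\begin{align*}
\log|h(z)|&\leq\E\log h(\operatorname{Re}z+Y\operatorname{Im}z)\leq1+d\,\E\log(1+s+s|Y|)\\
&\leq1+ds\bigl(2+\log(1+1/s)\bigr)\leq C,
\end{align*}
where we used $\Pr(|Y|>v)\leq\min\{1,1/v\}$. By Cauchy's estimate, $|h''|\leq C_1/s^2$ on $[1-s/2,1+s/2]$, for an absolute constant $C_1\geq1$.

Take $u=ds^2/(2eC_1)\leq s/2$. From \eqref{eq:kink} and $h(1)\leq1$,
\[
\frac{du}e-2\beta\leq e^{-\beta}(2+du)-2\leq h(1+u)-2h(1)+h(1-u)\leq\frac{C_1u^2}{s^2}=\frac{du}{2e}.
\]
Hence $\beta\geq du/(4e)=1/(8e^2C_1\log^2d)$. For large $d$, the term $2/d$ in $\beta$ is at most half of this bound, and so $b\geq c/\log^3d$. Since $\gamma\geq1+b/d$, the result follows.
\end{proof}

\begin{rexample}
For the system of Part~1, if a homogeneous polynomial $P$ of degree $d$ defines a stability certificate $\{P\leq1\}$, then it satisfies the hypothesis of Theorem~\ref{thm:hom} with $\gamma=1/(1-2\eps)$. For small $\eps$, this requires $d\geq c\,\eps^{-1}\log^{-3}(1/\eps)$. The non-homogeneous inequality of Part~1 has degree $2\lceil(2\eps)^{-1/2}\rceil$.
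\end{rexample}

\section{Conclusions and future work}\label{sec:concl}

In fixed dimension, and for constraints of fixed degree and bounded overshoot, we determined up to constants the worst-case trade-off between the number and the degree of the inequalities in an invariant approximation of the domain of attraction. Non-convexity of the constraints costs exactly one dimension in this trade-off. In both the convex and the non-convex case, one inequality of degree $O(\eps^{-1/2})$ is enough, while a homogeneous one may need degree almost $\eps^{-1}$.

Several questions remain open. A factor $\log n$ separates Theorem~\ref{thm:one} from Theorem~\ref{thm:lower}(ii). We do not know the full trade-off when the number of modes is fixed, nor whether \eqref{eq:law1} can be attained by convex sets. Finally, the conditions \eqref{eq:putinar} are bilinear when $P$ is unknown, and it would be useful to find a single convex program that achieves the same accuracy at the same degree.

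\end{document}
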